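# Relational Reachability for Schedulers That Forget the Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relational reachability properties compare probabilities in a Markov decision process, as in: *Does every scheduler reach the target with about the same probability from two initial states?* In security applications the initial state is a secret, and the known efficient algorithm relies on schedulers that remember it. We ask what happens if a scheduler sees only the current state and the number of steps taken. The largest difference between the two probabilities then cannot be approximated within any error below 1/2, even with a single nondeterministic state and a single absorbing target. Model checking becomes undecidable for every comparison operator except ≠. For absorbing targets, we show that ≠ is decidable in polynomial time, and that optimal values can be approximated if end components contain no choice.

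## 1 Introduction

Gerlach, Winkler, Ábrahám, Bonakdarpour and Junges [1] introduced *relational reachability* for Markov decision processes (MDPs) as a tractable class of probabilistic hyperproperties. Their security benchmarks encode two values of a secret as initial states $s_1,s_2$ and compare the probabilities of an observable event. Their algorithm begins by splitting a shared scheduler into one scheduler per initial state [1, Lemma 1]. This is valid because a scheduler with memory can remember where it started, that is, it can remember the secret. We ask:

> *Can relational reachability be checked if the scheduler has no record of the initial state?*

We model this by *Markov* schedulers, which see the full current state and the step count. Lemma 1 below justifies this choice. With one initial state and absorbing targets, Markov schedulers are as powerful as general ones, so the restriction makes no difference in classical reachability analysis.

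*Motivating example.* Let $s_1$ and $s_2$ both move to a state $c$, where the scheduler chooses between a target $t$ and a sink. This system erases the secret immediately. Nevertheless, a general scheduler can reach $t$ surely from $s_1$ and never from $s_2$. Every Markov scheduler gives equal probabilities. Now insert one extra step between $s_2$ and $c$. This creates a timing leak, which Markov schedulers detect and memoryless schedulers miss.

*Undecidability.* Call the supremum of $|\Pr^\sigma_{s_1}(\Diamond t)-\Pr^\sigma_{s_2}(\Diamond t)|$ over Markov schedulers the *leak*. We translate any probabilistic automaton, in polynomial time, into an MDP whose leak equals the value of the automaton (Theorem 2). The MDP has **only one nondeterministic state**. Hence the leak cannot be approximated, although the same MDPs are easy to analyze over general schedulers and over memoryless deterministic (MD) ones.

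The obstacle is that an automaton reads the same letter in all its states, whereas a Markov scheduler chooses freely for every state and time. We enforce consistency by making the runs from $s_1$ and $s_2$ obstruct each other. Once they are in the same state at the same time, no Markov scheduler can separate them.

**Table 1.** Deciding $\exists\sigma.\ \Pr^\sigma_{s_1}(\Diamond t)-\Pr^\sigma_{s_2}(\Diamond t)\bowtie\lambda$ for absorbing $t$, where $\epsilon>0$.

| Operator | General [1] | MD [1] | Markov (this paper) |
|---|---|---|---|
| $>,\ \ge,\ =,\ \approx_\epsilon,\ \not\approx_\epsilon$ | PTIME | in NP | undecidable [Th. 4] |
| $\ne$ | PTIME | in NP | PTIME [Th. 5] |

*Summary and contributions.* Section 4 gives the reduction, which is the main contribution. Section 5 derives inapproximability and classifies all comparison operators for absorbing targets. It also shows that, for such targets, approximation is possible when no state has two actions inside an end component. Thus one state with such a choice separates the approximable case from the inapproximable one.

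## 2 Preliminaries

We write $x\approx_\epsilon y$ for $|x-y|\le\epsilon$, and $[\varphi]\in\{0,1\}$ for the truth value of $\varphi$.

An *MDP* has a finite state set $S$, a finite nonempty set of actions at each state, and a rational successor distribution for each action. A state is *nondeterministic* if it has several actions, and *absorbing* if all its actions are self-loops. A set is absorbing if its states are.

A *general scheduler* maps finite paths to distributions over actions. We write $X_n$ for the state at time $n$, and $\Pr^\sigma_s(\Diamond T)$ for the probability of reaching $T$ from $s$ under $\sigma$. A *decision rule* $d$ gives each state a distribution over its actions and induces a stochastic matrix $P_d$. A *Markov scheduler* is a sequence $d_0d_1\cdots$ of decision rules, where $d_n$ is used at time $n$.

An *end component* is a nonempty set of state-action pairs that is closed under successors and strongly connected. An action is *internal* at a state if the pair belongs to an end component. We use three standard facts [2,3]:

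- The internal actions are computable in polynomial time.
- Under any scheduler, almost every run eventually takes only internal actions.
- The maximal expected number of non-internal actions is finite and computable.

A *probabilistic automaton* $\mathcal A=(Q,\Sigma,(M_a)_{a\in\Sigma},q_0,F)$ has a nonempty alphabet $\Sigma$ and rational stochastic matrices $M_a$. Let $\mathrm{acc}(q,x)$ be the probability of being in $F$ after reading $x\in\Sigma^*$ from $q$, and let $\mathrm{val}(\mathcal A)=\sup_x\mathrm{acc}(q_0,x)$.

**Theorem 1 (Condon and Lipton [4]; see [5] and [6, Sec. 4.3]).** *Fix $0<\gamma<1/2$. Given $\mathcal A$ with the promise that $\mathrm{val}(\mathcal A)\le\gamma$ or $\mathrm{val}(\mathcal A)>1-\gamma$, it is undecidable which case holds.*

## 3 Problem Statement

> **Problem RelReach over Markov schedulers.** Given an MDP, states $s_1,\dots,s_m$, target sets $T_1,\dots,T_m$, rationals $\lambda_1,\dots,\lambda_m,\lambda$, and an operator $\bowtie\ \in\{>,\ge,\approx_\epsilon,\not\approx_\epsilon\mid\epsilon\in\mathbb Q_{\ge0}\}$, decide whether some Markov scheduler $\sigma$ satisfies
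> $$\Phi(\sigma):=\sum_{i=1}^m\lambda_i\Pr\nolimits^\sigma_{s_i}(\Diamond T_i)\ \bowtie\ \lambda .$$

The problem in [1] allows several scheduler variables. These reduce to one by taking a disjoint copy of the MDP for each variable. Our lower bounds concern the special case
$$\Delta(\sigma)=\Pr\nolimits^\sigma_{s_1}(\Diamond t)-\Pr\nolimits^\sigma_{s_2}(\Diamond t)$$
with $t$ absorbing.

Call a general scheduler *oblivious* if, for all $n$ and $s$, the distribution of the action at time $n$ given $X_n=s$ is the same from every $s_i$ for which it is defined. In other words, each action reveals nothing about the secret beyond what the current state and time reveal. Markov schedulers are oblivious, and the argument of Derman and Strauch [7] gives a converse.

**Lemma 1.** *For absorbing targets, oblivious schedulers and Markov schedulers attain the same values of $\Phi$.*

*Proof.* Given an oblivious scheduler, let $d_n(s)$ be the common conditional distribution, chosen arbitrarily where it is undefined. By induction on $n$, the scheduler $d_0d_1\cdots$ gives $X_n$ the same distribution from every $s_i$. For absorbing $T_i$, we have $\Pr(\Diamond T_i)=\lim_n\Pr(X_n\in T_i)$. ∎

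**Lemma 2.** *For every Markov scheduler $\sigma$, the value $\Phi(\sigma)$ is an average of values $\Phi(\tau)$ of deterministic Markov schedulers $\tau$.*

*Proof.* Draw the action of $\tau$ at state $s$ and time $n$ from $d_n(s)$, independently for all pairs $(s,n)$. A run consults each pair at most once. So, from every initial state, the average of the resulting path measures is the path measure of $\sigma$. ∎

## 4 Simulating Probabilistic Automata with One Nondeterministic State

Fix $\mathcal A$ and write $v=\mathrm{val}(\mathcal A)$. Assume for now that $v>0$. Graph search finds a word of length less than $|Q|$ with positive acceptance probability $\delta$, so $0<\delta\le v$. Let $\Gamma=\Sigma\cup\{\#\}$ with a fresh end marker $\#$, and put
$$k=|Q||\Gamma|+2,\qquad N=7k,\qquad \kappa=N^{-8N},\qquad \xi=\frac{\kappa\delta}{2},\qquad \eta=\frac{\kappa\xi}{8N}.$$
The construction uses these constants. The number $v$ appears only in the analysis.

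In the intended behavior, time is divided into *rounds* of $N$ steps, with *phases* $0,\dots,N-1$. The run from $s_1$, the *worker*, repeatedly tries to simulate $\mathcal A$. To read letter $a$ in state $q$, it must visit the nondeterministic state at a phase reserved for $(q,a)$. The run from $s_2$, the *guard*, selects one letter per round and occupies the phases reserved for all other letters.

### Step 1: Allocate phases

Let $I_j=\{jk,\dots,jk+k-1\}\subseteq\mathbb Z_N$, and define the disjoint sets
$$A=I_3\cup I_5\cup I_6,\qquad B=\{1\}\cup I_1\cup I_2\cup I_4 .$$
The remaining nonzero phases $2,\dots,k-1$ are called *gates*. Fix a bijection $(q,a)\mapsto\langle q,a\rangle$ from $Q\times\Gamma$ to the gates.

**Lemma 3.** *Each of $A-A$, $B-B$ and $A-B$ contains every nonzero element of $\mathbb Z_N$.*

*Proof.* Modulo 7, each of $\{3,5,6\}-\{3,5,6\}$, $\{1,2,4\}-\{1,2,4\}$ and $\{3,5,6\}-\{1,2,4\}$ contains $1,\dots,6$. The set $I_i-I_j$ contains $(i-j)k+r$ whenever $|r|<k$. Finally, every nonzero element of $\mathbb Z_N$ has the form $hk+r$ with $1\le h\le6$ and $|r|<k$. ∎

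### Step 2: Build the MDP

The MDP has a nondeterministic state $c$, an absorbing target $t$, and the following states, each with a single action.

- The *worker wheel* consists of $w_i$ for $i\in\mathbb Z_N$. If $i\notin A$, then $w_{i-1}$ moves to $w_i$. If $i\in A$, it moves to $w_i$ or $c$, each with probability $1/2$.
- The *guard wheel* consists of $g_i$ for $i\in\mathbb Z_N$. It is defined in the same way, with $B$ in place of $A$.
- The *delay line* consists of $\ell_1,\dots,\ell_{2N}$. State $\ell_j$ moves to $\ell_{j-1}$, where $\ell_0:=c$.

The initial states are $s_1=w_0$ and $s_2=g_0$. Table 2 lists the actions at $c$. Each has a designated successor on a wheel, its *anchor*.

**Table 2.** Actions at $c$. Here $q\in Q$ and $b\in\Gamma$. Probabilities are in parentheses.

| Action | Anchor | Other successors |
|---|---|---|
| $\mathsf W_p$, for $p\in A$ | $w_{p+1}$ $(1)$ | none |
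| $\mathsf G_p$, for $p\in B\setminus\{1\}$ or $p$ a gate | $g_{p+1}$ $(1)$ | none |
| $\mathsf{letter}_a$, for $a\in\Gamma$ | $g_2$ $(1/2)$ | uniform over $\ell_{\langle q',a'\rangle-2}$ with $q'\in Q$, $a'\in\Gamma\setminus\{a\}$ (total $1/2$) |
| $\mathsf{start}_b$ | $w_0$ $(1-\eta)$ | $\ell_{\langle q_0,b\rangle}$ $(\eta)$ |
| $\mathsf{step}_{q,a,b}$, for $a\in\Sigma$, with $p=\langle q,a\rangle$ | $w_{p+1}$ $(1-\eta)$ | $\ell_{N-p-1+\langle q',b\rangle}$ $(\eta M_a(q,q'))$ for $q'\in Q$ |
| $\mathsf{end}_q$, with $p=\langle q,\#\rangle$ | $w_{p+1}$ $(1-\eta)$ | $t$ if $q\in F$, otherwise $g_{p+1}$ $(\eta)$ |

The delays are chosen so that, if an action is used at its intended phase, the runs it sends down the delay line return to $c$ at the indicated gate. They do so in the same round for $\mathsf{letter}$, and in the next round for $\mathsf{start}$ and $\mathsf{step}$.

The scheduler may use any action at any time. A deterministic Markov scheduler is just a sequence $\sigma_0\sigma_1\cdots$ of actions at $c$.

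### Step 3: Simulate words

**Lemma 4.** *For every $x\in\Sigma^*$, some periodic deterministic Markov scheduler satisfies $\Pr_{w_0}(\Diamond t)=\mathrm{acc}(q_0,x)$ and $\Pr_{g_0}(\Diamond t)=0$. Moreover, every number in $[0,v)$ equals $\Delta(\sigma)$ for some Markov scheduler $\sigma$.*

*Proof.* Write $b_0b_1\cdots=(\#x)^\omega$. In round $r$, play:

- $\mathsf{letter}_{b_r}$ at phase 1;
- $\mathsf G_p$ at each $p\in B\setminus\{1\}$ and each gate $p=\langle q,b\rangle$ with $b\ne b_r$;
- at gate $\langle q,b_r\rangle$, the action $\mathsf{step}_{q,b_r,b_{r+1}}$ if $b_r\ne\#$, and $\mathsf{end}_q$ otherwise;
- $\mathsf W_p$ at each $p\in A$, except for $\mathsf{start}_{b_{r+1}}$ at phase $N-1$ when $b_r=\#$;
- any fixed action at phase 0.

A run that is in $g_p$ at phase $p$ only ever takes $\mathsf{letter}$ and $\mathsf G$ actions at $c$. It never reaches $t$.

Until it enters $t$ or the guard wheel, the run from $w_0$ is in $w_k$ at phase $k$ of every round with $b_r=\#$. From there it launches a simulation with a fixed positive probability. The simulation passes all its $|x|+1$ gates with probability $\eta^{|x|+1}$, and otherwise returns to the worker wheel. Given that it passes them, it ends in $t$ with probability $\mathrm{acc}(q_0,x)$, and otherwise in some $g_p$ at phase $p$. Almost surely some simulation is completed, which proves the first claim.

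For $y\in[0,v)$, choose $x$ with $\mathrm{acc}(q_0,x)>y$. Replace all but finitely many $\mathsf{start}$ actions by $\mathsf W_{N-1}$, keeping enough that $\Delta>y$. Play each remaining one with probability $\theta$, and $\mathsf W_{N-1}$ otherwise. Then $\Delta$ is a polynomial in $\theta$ that vanishes at 0 and exceeds $y$ at 1, so it attains $y$. ∎

### Step 4: Bound all other schedulers

A scheduler might use actions at the wrong phases, shift the rounds, exchange the two roles, or sacrifice the guard. We show that none of this helps.

Fix a deterministic Markov scheduler. Call a transition *main* unless it has a factor $\eta$ in the last column of Table 2. Main transitions have probability at least $1/N$. A *main path* from a given state and time follows the scheduler and uses only main transitions. It can stay on a wheel for as long as desired, and it cannot enter $t$. We call $w_i$ and $g_i$ *partners*.

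**Lemma 5.** *The following hold at every time.*

1. *Two wheel states that are not partners have main paths of equal length at most $N$ ending in the same state.*
2. *Any two states other than $t$ have main paths of equal length between 1 and $4N$ that end in the same state, or in $w_0$ and $g_0$ in some order.*

*Proof.* (1) If the states are equal, there is nothing to show. Otherwise their indices $i,j$ differ. By Lemma 3, there is $h\in\{1,\dots,N\}$ such that $i+h$ and $j+h$ lie in the sets, $A$ or $B$, of the respective wheels. Stay on the wheels for $h-1$ steps and then move both paths to $c$.

(2) From any state other than $t$, a main path reaches a wheel within $2N+1$ steps, through $c$ and an anchor if necessary. So both paths can be on wheels after exactly $2N+1$ steps. If they are then at partners, follow the wheels to index 0. Otherwise apply (1). ∎

**Lemma 6.** *Every Markov scheduler satisfies $|\Delta(\sigma)|\le v$.*

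*Proof.* By Lemma 2, we may assume that $\sigma$ is deterministic. We may also assume that $\sigma_n=\mathsf W_{N-1}$ for all $n\ge H$, for some $H$. Indeed, this modification replaces both probabilities by those of reaching $t$ within $H$ steps, and we can let $H\to\infty$.

Let $V_n(s)$ be the probability of reaching $t$ from state $s$ at time $n$, and put $D_n(s)=V_n(s)-V_n(g_0)$.

Define $a_n=a$ if $\sigma_{n+1}=\mathsf{letter}_a$, and $a_n=\#$ if $\sigma_{n+1}$ is not a letter action. Let $x_n\in\Sigma^*$ be the prefix of $a_na_{n+N}a_{n+2N}\cdots$ before the first $\#$. Put
$$f_n(q)=v+\eta^{|x_n|+1}\big(\mathrm{acc}(q,x_n)-v\big).$$
This definition gives
$$f_n(q)\ge\max(0,v-\eta),\qquad f_n(q_0)\le v, \tag{1}$$
and
$$f_n(q)=(1-\eta)v+\eta\cdot\begin{cases}\sum_{q'}M_{a_n}(q,q')\,f_{n+N}(q')&\text{if }a_n\in\Sigma,\\ [q\in F]&\text{if }a_n=\#.\end{cases}\tag{2}$$

We prove the following for every time $n$, whether or not it is a multiple of $N$:

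- **(I)** $|V_n(s)-V_n(s')|\le v+\xi$ for all $s,s'\ne t$.
- **(II)** $|D_n(w_0)|\le v$.
- **(III)** $-v\le D_n(\ell_{\langle q,b\rangle})\le f_n(q)$ for all $q\in Q$ and $b\in\Gamma$.

The lemma is (II) for $n=0$. For $n\ge H$, the function $V_n$ vanishes outside $t$, so all three statements hold. Let $n<H$, and assume that they hold at all later times.

*A coupling estimate.* Suppose that main paths of length $j$, with $1\le j\le4N$, lead from $s,s'\ne t$ at time $n$ to states whose $V_{n+j}$-values differ by at most $\beta\le v$. Run two independent copies from $s$ and $s'$ for $j$ steps. They follow these paths with probability at least $\kappa$. The probability that either enters $t$ is at most $8N\eta=\kappa\xi$. In all other cases, (I) applies at time $n+j$. Hence
$$|V_n(s)-V_n(s')|\le\kappa\beta+(1-\kappa)(v+\xi)+\kappa\xi .\tag{3}$$

By Lemma 5(2) and (II) at later times, we can always take $\beta=v$. The right-hand side of (3) is then $v+\xi$, which proves (I).

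For (II) and (III), let $s$ be $w_0$ or $\ell_{\langle q,b\rangle}$. All paths below start at time $n$.

*Case 1: main paths of equal length at most $2N$ lead from $s$ and $g_0$ to the same state.* Applying (3) with $\beta=0$, and using $v\ge\delta$, gives
$$|D_n(s)|\le(1-\kappa)v+\xi\le v-\xi\le v-\eta .$$
By (1), the required bounds follow.

*Case 2: there are no such paths.* We show that the next $N$ steps form an intended round for these two runs.

By Lemma 5(1), any two wheel states reached at time $n+N$ by main paths from $s$ and from $g_0$, respectively, are partners. One main path from $g_0$ stays on its wheel and returns to $g_0$. Thus every main path from $s$ that is on a wheel at time $n+N$ is in $w_0$.

Such a path from $s$ exists: stay on the wheel if $s=w_0$, and otherwise go to $c$, then to the anchor, and stay on that wheel. Therefore every main path from $g_0$ that is on a wheel at time $n+N$ is in $g_0$.

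A path at $c$ can always continue through the anchor and along its wheel. So for $1\le p<N$ we obtain:

> $(*)$ If a main path from $s$ is in $c$ at time $n+p$, then $\sigma_{n+p}$ has anchor $w_{p+1}$. If a main path from $g_0$ is in $c$ at time $n+p$, then $\sigma_{n+p}$ has anchor $g_{p+1}$.

Consider the guard. For every $p\in B$, a main path from $g_0$ is in $c$ at time $n+p$. By $(*)$ and Table 2, $\sigma_{n+1}=\mathsf{letter}_{a_n}$, and $\sigma_{n+p}=\mathsf G_p$ for $p\in B\setminus\{1\}$. The letter action creates main paths to $c$ at time $n+p$ for every gate $p=\langle q',a'\rangle$ with $a'\ne a_n$. Hence $\sigma_{n+p}=\mathsf G_p$ at these gates as well.

It follows that the run from $g_0$ is back in $g_0$ at time $n+N$ with probability one. It visits $g_j$ at time $n+j$ with positive probability, so
$$V_{n+j}(g_j)=V_{n+N}(g_0)\qquad(0\le j<N).\tag{4}$$

Consider the worker. A main path from $s$ is in $w_k$ at time $n+k$, using $(*)$ if $s\ne w_0$. It can continue to $c$ at time $n+p$ for any $p\in A$. By $(*)$, the action at that time is $\mathsf W_p$, or possibly a $\mathsf{start}$ action if $p=N-1$.

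So a run in $w_j$ at time $n+j$, with $0\le j\le k$, is in $w_0$ or in some $\ell_{\langle q_0,b'\rangle}$ at time $n+N$. By (II) and (III) at that time, and by (1),
$$|V_{n+j}(w_j)-V_{n+N}(g_0)|\le v\qquad(0\le j\le k).\tag{5}$$
If $s=w_0$, then (4) and (5) with $j=0$ prove (II).

Finally, let $s=\ell_p$ with $p=\langle q,b\rangle$. This run is in $c$ at time $n+p$, so $\sigma_{n+p}$ has anchor $w_{p+1}$. In particular, this action is not $\mathsf G_p$, which forces $b=a_n$. The action is therefore some $\mathsf{step}_{q,a_n,b'}$ if $a_n\in\Sigma$, and $\mathsf{end}_q$ otherwise. By (4) and (5), we have $D_n(s)=(1-\eta)y+\eta z$, where $|y|\le v$ and
$$z=\begin{cases}\sum_{q'}M_{a_n}(q,q')\,D_{n+N}(\ell_{\langle q',b'\rangle})&\text{if }a_n\in\Sigma,\\ [q\in F]\,\big(1-V_{n+N}(g_0)\big)&\text{if }a_n=\#.\end{cases}$$
By (III) at time $n+N$ and by (2), we get $-v\le D_n(s)\le f_n(q)$. This proves (III). ∎

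### Overall reduction

**Theorem 2 (Value-preserving reduction).** *From a probabilistic automaton $\mathcal A$, one can compute in polynomial time an MDP with at most one nondeterministic state, states $s_1,s_2$, and an absorbing state $t$ such that, over Markov schedulers,*
$$\sup_\sigma\Delta(\sigma)=\sup_\sigma|\Delta(\sigma)|=\mathrm{val}(\mathcal A).$$

*Proof.* If $F$ is unreachable in $\mathcal A$, take three absorbing states. Otherwise $v>0$, and Lemmas 4 and 6 apply. The MDP has $4N+2$ states and polynomially many actions, and $\eta$ has polynomial bit length. ∎

## 5 Complexity of Relational Reachability over Markov Schedulers

### 5.1 Undecidable Cases

Theorem 1 and Lemmas 4 and 6 give the following.

**Theorem 3 (Inapproximability).** *Fix $0<\gamma<1/2$. For MDPs with at most one nondeterministic state and an absorbing target $t$, no algorithm distinguishes these two cases:*

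1. *Every Markov scheduler satisfies $|\Delta(\sigma)|\le\gamma$.*
2. *Some periodic deterministic Markov scheduler reaches $t$ with probability greater than $1-\gamma$ from $s_1$, and with probability 0 from $s_2$.*

*In particular, the leak cannot be computed within any fixed additive error below $1/2$.*

Error $1/2$ is achieved by always answering $1/2$, so this bound is optimal.

**Theorem 4.** *For every fixed comparison operator $\bowtie$ other than $\ne$, it is undecidable whether some Markov scheduler satisfies $\Delta(\sigma)\bowtie\lambda$. This holds with one nondeterministic state and absorbing $t$. For $>$, $\ge$ and $=$, it holds with $\lambda=0$.*

*Proof.* We choose $\gamma$ and $\lambda$ so that, on the constructed MDPs, the property holds exactly in case 2 of Theorem 3.

- For $>$ and $\ge$, take $\gamma=1/4$ and $\lambda=1/2$.
- For $\approx_\epsilon$ with $\epsilon\ge0$, take $\gamma=1/4$ and $\lambda=1/2+\epsilon$. In case 2, Lemma 4 gives a scheduler with $\Delta=1/2$.
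- For $\not\approx_\epsilon$ with $\epsilon>0$, take $\gamma=\min(\epsilon,1/4)$ and $\lambda=\gamma-\epsilon$. In case 1, $\Delta-\lambda$ lies in $[\epsilon-2\gamma,\epsilon]\subseteq[-\epsilon,\epsilon]$. In case 2, it exceeds $\epsilon$ for some scheduler.

To move the threshold from $1/2$ to 0, add two new initial states. The first moves to $s_1$ with probability $2/3$, and otherwise to a new sink. The second moves to $s_2$ with probability $2/3$, and otherwise to $t$. After shifting the scheduler by one step, the new difference is $\frac23(\Delta-\frac12)$. ∎

In particular, the stochastic domination property $\forall\sigma.\ \Pr^\sigma_{s_1}(\Diamond t)\ge\Pr^\sigma_{s_2}(\Diamond t)$ from the benchmarks of [1] is undecidable over Markov schedulers.

*Remark (One initial state).* One initial state suffices if targets may be non-absorbing. Let $s$ move uniformly to new states $u_1,u_2$, and let $u_i$ move to $s_i$. For $T_1=\{u_2,t\}$ and $T_2=\{u_1,t\}$, we have $\Pr_s(\Diamond T_1)-\Pr_s(\Diamond T_2)=\Delta/2$, with the scheduler shifted by two steps.

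### 5.2 Exact Disequality

From now on, all targets are absorbing. Let $R$ be the set of states with an internal action. Fix a deterministic decision rule $e$ that plays internal actions on $R$. Let $r_i$ be the vector of probabilities of reaching $T_i$ under $e^\omega$. Then
$$\Phi(d_0\cdots d_{n-1}e^\omega)=\sum_i\lambda_i\,\big(P_{d_0}\cdots P_{d_{n-1}}r_i\big)(s_i).\tag{6}$$

**Theorem 5.** *For absorbing targets, RelReach over Markov schedulers with operator $\ne$ is in PTIME.*

*Proof.* Under $e$, a run from $s\in R$ stays in the maximal end component of $s$. An absorbing state shares its end components with no other state, so $r_i(s)=[s\in T_i]$ for $s\in R$.

Under any scheduler, almost every run eventually stays in $R$. Hence $r_i(X_n)$ converges almost surely to the indicator of $\Diamond T_i$. It follows that $\Phi(d_0d_1\cdots)$ is the limit of (6). It therefore suffices to decide whether (6) equals $\lambda$ for all finite sequences of rules.

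We now use an observation from [8,9]. Let $e[s\mapsto\alpha]$ be $e$ with the action at $s$ replaced by $\alpha$. Every rule $d$ satisfies
$$P_d=P_e+\sum_{s,\alpha}d(s)(\alpha)\,\big(P_{e[s\mapsto\alpha]}-P_e\big).$$
This is an affine combination, and (6) is linear in each matrix. So it suffices to consider sequences of the polynomially many rules $e[s\mapsto\alpha]$.

On such sequences, (6) minus $\lambda$ is computed by a rational weighted automaton of dimension $m|S|+1$. Whether such an automaton is identically zero is decidable in polynomial time [10,11]. ∎

Thus one can efficiently check that the leak is exactly zero, but one cannot distinguish a leak of at most $0.01$ from a leak above $0.99$.

### 5.3 End Components without Choice

**Theorem 6.** *Suppose that the targets are absorbing, and that every non-absorbing state that can reach a target has at most one internal action. Then the supremum and infimum of $\Phi$ over Markov schedulers can be computed to any given additive precision.*

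We may replace the actions of absorbing states, and of states that cannot reach a target, by a single self-loop. This changes neither the attainable values nor the internal actions of other states. So assume that every state has at most one internal action. The maximal end components are then the recurrent classes of $P:=P_e$.

We need three computable bounds.

**(a)** Let $E\ge1$ be an integer bounding the expected number of non-internal actions, from every state and under every scheduler.

**(b)** Choose a common multiple $L$ of the periods of the recurrent classes such that $P^L(s,s')>0$ whenever $s,s'$ lie in the same cyclic class. Let $\rho=p_{\min}^L$, where $p_{\min}$ is the least positive entry of $P$. For $s\in R$, every positive entry $P^j(s,s')$ is at least $\rho$. This is clear for $j\le L$. For $j>L$, every state reachable from $s$ in exactly $j-L$ steps lies in the cyclic class of $s'$, which gives the bound.

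**(c)** For every $\theta>0$, we can compute $H$ such that each power of $P$ is within $\theta$ of some $P^h$ with $h\le H$, in the maximum row-sum norm. Indeed, $P^{Lj}$ converges to a computable rational matrix $\Pi$, and $\|P^{Lj}-\Pi\|$ is non-increasing in $j$. Find $j$ for which it is at most $\theta/2$, and take $H=L(j+1)$.

Fix a deterministic Markov scheduler. Let $\mu_n$ be the sum of the distributions of $X_n$ from $s_1,\dots,s_m$. Let $y_n$ be the $\mu_n$-mass of the states at which the scheduler plays a non-internal action at time $n$. By (a), $\sum_ny_n\le mE$. Put $C=|S|E/\rho$.

**Lemma 7.** *If $y_n\le\gamma$ throughout a finite or infinite interval $I$ of times, then $\sum_{n\in I}y_n\le C\gamma$.*

*Proof.* Let $n_0=\min I$. Call $s$ *active* if a run in $s$ at time $n_0$ takes a non-internal action during $I$ with positive probability. We claim that every active state satisfies $\mu_{n_0}(s)\le\gamma/\rho$.

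If $s\notin R$, then $\mu_{n_0}(s)\le y_{n_0}\le\gamma$. If $s\in R$, let $n\in I$ be the first time at which a run from $s$ can take a non-internal action, say at $s'$. Until then, these runs follow $P$. By (b),
$$\gamma\ge y_n\ge\mu_{n_0}(s)\,P^{n-n_0}(s,s')\ge\rho\,\mu_{n_0}(s).$$
Only active states contribute to $\sum_{n\in I}y_n$, and each contributes at most $\mu_{n_0}(s)E$. ∎

*Proof (of Theorem 6).* Given a rational $\theta>0$, put $K=\lceil C(2mE+1)/\theta\rceil$ and $J=2^KmE$. By Lemma 2, it suffices to consider deterministic schedulers. Fix one, and let $\nu_j$ be the number of times $n$ with $y_n>2^{-j}$. Then
$$\sum_{j\ge1}2^{-j}(\nu_j+1)\le2\sum_ny_n+1\le2mE+1 .$$
Hence some $j\le K$ satisfies $C2^{-j}(\nu_j+1)\le\theta$. Also, $\nu_j\le J$.

The times with $y_n\le2^{-j}$ form at most $\nu_j+1$ intervals. By Lemma 7, the sum of $y_n$ over these times is at most $\theta$. Replace the decision rules at these times by $e$. The old and new runs can first differ only when the old run takes a non-internal action at such a time. So each reachability probability changes by at most $\theta$.

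The new scheduler has the form
$$e^{h_1}d'_1\,e^{h_2}d'_2\cdots e^{h_b}d'_b\,e^\omega,\qquad b\le J.$$
Take $H$ from (c) for precision $\theta/J$, and replace each $h_i$ by a corresponding exponent at most $H$. By the product formula in (6), each probability changes by at most a further $\theta$.

We obtain a deterministic scheduler that plays $e$ from time $J(H+1)$ on, and whose value differs from the original by at most $2\theta\sum_i|\lambda_i|$. The bound $J(H+1)$ is computable and independent of the original scheduler. It remains to enumerate the finitely many schedulers of this form and evaluate them by (6). ∎

**Corollary 1.** *For absorbing targets, the supremum and infimum of $\Phi$ over Markov schedulers can be approximated if the MDP has only one nondeterministic state and that state has two actions.*

*Proof.* If both actions are internal, then no action leaves the maximal end component of that state. The state is then absorbing or cannot reach a target. So Theorem 6 applies in every case. ∎

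## 6 Related Work

*Relational properties and hyperlogics.* The closest work is [1] and its extension to Büchi objectives and conjunctions [12]. Both give algorithms and complexity bounds for general and MD schedulers. We are not aware of an earlier study of these properties over Markov schedulers. HyperPCTL and PHL are undecidable over general schedulers [13,14], but their formulas are much richer than one comparison of two reachability probabilities.

*Restricted schedulers.* The concern that a scheduler may itself reveal a secret motivates admissible schedulers [15]. Undecidability and inapproximability are known under partial observation [5] and for distributed schedulers [16]. There, the model forces equal choices in different states. Here the current state is fully visible, and each probability on its own can be optimized in polynomial time.

*Comparing distributions.* Undecidability is also known for properties of the entire sequence of state distributions under Markov schedulers [17], and for trace refinement [8]. Those specifications constrain infinitely many probabilities, whereas ours involves two. Kiefer and Tang [9] decide trace inequivalence under memoryless schedulers in polynomial time. Theorem 5 adapts the linear algebra of [8,9] to unbounded reachability.

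*Probabilistic automata.* Repeating an experiment that is only rarely conclusive, as in Lemma 4, goes back to Freivalds and to Condon and Lipton; see [6]. Fijalkow, Gimbert and Oualhadj [18] share one probabilistic transition among all states of an automaton, which is similar in spirit to our sharing of $c$. The new ingredients here are the guard, the use of difference sets to force the two runs into alignment, and the exact bound of Lemma 6.

## 7 Conclusion

The tractability of relational reachability depends on the scheduler's ability to remember the initial state. If it keeps only a clock, one nondeterministic state suffices to make the difference of two reachability probabilities inapproximable. For absorbing targets, exact disequality remains tractable, and approximation is possible when end components contain no choice.

Our reduction uses an unbounded number of actions at its nondeterministic state, and Corollary 1 shows that two are not enough. We leave open whether some fixed number suffices. We also leave open the complexity of $\ne$ over Markov schedulers with distinct non-absorbing targets.
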